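# Deciding Quantitative Reducibility to Vertex-Ranked Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one quantitative winning condition can be reduced to another. Conditions are regular cost functions on infinite words. A reduction labels a play online and must preserve its cost, in both directions, up to a correction function. Such reductions may need infinite memory.

We show that it is decidable whether a regular condition reduces, with unrestricted memory, to a given vertex-ranked sup-condition with a regular ranking and an ω-regular qualitative part. More generally, this holds for every regular target that is $k$-guessable for a given $k$. This means that, on every play of finite cost, one of $k$ online guesses converges to the cost up to correction. The $k$-guessable conditions form a strict hierarchy that is closed under reductions, and membership of a regular condition in each of its classes is decidable.

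For vertex-ranked limsup-targets, which may read the original play as well as its labels, the problem is undecidable. With finite memory, it is decidable for all regular sources and targets.

## 1 Introduction

Reductions are the standard tool for solving infinite games. One adds memory to the arena so that a complicated winning condition can be replaced by a simpler one. For qualitative conditions, the reach of this method is well understood. The Borel hierarchy supplies obstructions to reductions, and for ω-regular conditions the theorems of Büchi and Landweber [2] and of Wagner [18] decide whether a reduction exists.

Weinert [19] carried reductions over to quantitative games, using correction functions to relate the costs in the two games. He proposed two general targets, the vertex-ranked sup- and limsup-conditions. He left open how to draw the boundaries of quantitative reducibility, as the Borel hierarchy does in the qualitative case.

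We study the algorithmic form of this question: given two quantitative conditions, does one reduce to the other? Our conditions are Colcombet's regular cost functions [3, 14], which include the request-response conditions with costs of [19]. We ask for a single reduction that works for all bounds at once.

Requiring costs to be preserved exactly makes the question undecidable even if no memory is added, since it then contains the equivalence problem for distance automata [13]. We therefore require that each of the two costs is bounded by a correction function of the other. Such a reduction still transfers strategies and preserves their cost up to that function.

The main difficulty is that finite memory no longer suffices. A reduction may have to measure an unbounded quantity and reproduce it later. It has to do so at every order of magnitude, without knowing which one will determine the cost of the play.

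**Contributions.** Our main result, Theorem 9, is that reducibility with unrestricted memory is decidable for every regular source and every regular target that is $k$-guessable for a given $k$. Vertex-ranked sup-conditions are 1-guessable. The result also covers continuous (Wadge) reductions to such targets.

The $k$-guessable conditions form a strict hierarchy that is closed under reductions, and each of its classes has a decidable membership problem for regular conditions (Corollary 11). This gives one effective answer to the question of [19].

Two further results delimit the main theorem. Reducibility to vertex-ranked limsup-conditions is undecidable (Theorem 12), so the border of decidability runs between the two targets of [19]. Reducibility with finite memory is decidable for all regular conditions (Theorem 13).

The main technical step is Theorem 5. It replaces the unboundedly many orders of magnitude by a finite game on their order types.

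Several ingredients come from earlier work:

- Our scores extend those of Colcombet and Löding [7] and Bojańczyk [1] from one threshold to all thresholds. Lemma 4 is a variant of history-determinization for cost automata [4, 5], which we prove in the form that we need.
- Order types and chains are used by Exibard, Filiot, and Khalimov [8] for register games over $\mathbb N$. There, the relevant chains have bounded length. Here, their length may depend on the opponent's counters.
- Colcombet and Göller [6] solve games with a bounded number of quantifications over bounds. A correction function amounts to infinitely many.

Bounding one cost in terms of another is also the subject of assume-guarantee synthesis for Prompt-LTL. Jacobs, Tentrup, and Zimmermann [11] showed that it may require infinite memory. Fijalkow, Maubert, Murano, and Vardi [9] gave an algorithm for assume-guarantee synthesis in that logic, and we borrow the name *domination game* from them. Our games have arbitrary regular cost functions, and one strategy has to serve all bounds. Finally, the Wadge degrees of Borel functions into a better-quasi-order are described in [12], without correction functions or algorithms.

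After the preliminaries in Section 2, we define reductions and guessability in Section 3. Section 4 develops the finite game, and Section 5 applies it to reducibility.

## 2 Preliminaries

Let $\mathbb N_\infty=\mathbb N\cup\{\infty\}$. A *correction function* is a nondecreasing $\alpha\colon\mathbb N\to\mathbb N$ with $\alpha(n)\ge n$, extended by $\alpha(\infty)=\infty$. Two values are *$\alpha$-close* if each is at most $\alpha$ of the other. We write $f\approx g$ if there is an $\alpha$ such that $f(w)$ and $g(w)$ are $\alpha$-close for all $w$. A sequence of natural numbers *converges* if it is eventually constant.

### 2.1 Games

An arena $\mathcal A=(V,V_0,V_1,E,v_I)$ is a finite directed graph without dead ends, whose vertices are divided between Player 0 (she) and Player 1 (he). Plays, strategies, and memory structures are defined as in [19]. A quantitative game is an arena with a cost function $V^\omega\to\mathbb N_\infty$.

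We use three classical theorems:

- Games with ω-regular winning conditions on finite arenas are determined with finite-state strategies, and the winner is computable [2].
- Borel games are determined [15].
- Satisfiability of monadic second-order (MSO) formulas on a regular tree is decidable, and satisfiable formulas have regular witnesses [17].

### 2.2 Regular Cost Functions

A *cost automaton* is a nondeterministic finite automaton with one initial state, whose transitions carry priorities in $\{0,\dots,2d\}$ for some $d\geq1$. The *cost* of a run is the supremum, over all odd $p$ and all infixes without a priority larger than $p$, of the number of occurrences of $p$ in the infix. Cost is subadditive under concatenation and does not grow when passing to an infix.

An infinite run is *odd* if the largest priority occurring infinitely often is odd. Odd runs have infinite cost.

A transition of priority $2d$ is a *reset*. An infinite run is accepting if it has infinitely many resets, and a finite run is accepting if it ends in a final state. The *value* of a word is the least cost of an accepting run, or $\infty$ if there is none. A function on finite or infinite words is *regular* if it is $\approx$-equivalent to the value of a cost automaton. Algorithms receive regular functions as automata.

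These are hierarchical B-automata, written with priorities as in [5]. Our acceptance condition is as general as a Büchi condition. Indeed, an automaton can guess the largest priority $p$ that occurs infinitely often, which is even, and a position after which no larger one occurs. It then turns the first $p$ after each accepting state into a new top priority. Regular functions are effectively the same as those definable in cost MSO, on finite [3] and on infinite words [14].

Let $W$ be an ω-regular set and $r$ a regular function on finite words. The *vertex-ranked conditions* are
$$\mathrm{Rank}^{\sup}(W,r)(w)=\sup_t r(w_{\le t}),\qquad \mathrm{Rank}^{\lim}(W,r)(w)=\limsup_t r(w_{\le t})$$
for $w\in W$, and both are $\infty$ for $w\notin W$. They are definable in cost MSO and hence regular. In [19] the rank depends only on the last vertex. We allow it to be read from counters, so that one target covers all bounds.

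## 3 Quantitative Reductions

Fix an arena with vertex set $V$, a finite set $\Gamma$ of labels, a *source* $f\colon V^\omega\to\mathbb N_\infty$, and a *target* $g\colon(V\times\Gamma)^\omega\to\mathbb N_\infty$. We assume that $f$ is $\infty$ on words that are not plays. A *labeling* is a function $\lambda\colon V^+\to\Gamma$. It extends a play $\rho=v_0v_1\cdots$ to
$$\mathrm{ext}_\lambda(\rho)=(v_0,\lambda(v_0))\,(v_1,\lambda(v_0v_1))\cdots.$$

We say that $f$ *reduces to* $g$ if there is a labeling $\lambda$ such that $f\approx g\circ\mathrm{ext}_\lambda$ on plays. The reduction has *finite memory* if $\lambda$ is computed by a memory structure $\mathcal M$. In that case $g$ defines a game on $\mathcal A\times\mathcal M$, as in [19]. In either case, strategies correspond in the two games, and their costs are $\alpha$-close for a fixed $\alpha$.

**Example 1.** Let $f$ count the occurrences of $a$ before the first $c$, with value $0$ if no $c$ occurs. Let $g$ count the labels $1$. Both are sup-conditions. A reduction waits for the first $c$ and then writes as many $1$s as it has seen $a$s.

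No finite-memory reduction exists. It could write only boundedly many $1$s on $a^\omega$. On $a^nc^\omega$, the number of further $1$s must be finite and depends only on the memory state after $a^n$, so it is bounded too.

A *guesser* is an arbitrary function from finite words to $\mathbb N$, which we evaluate on the prefixes of an infinite word. A cost function $f$ is *$k$-guessable* if there are $k$ guessers and a correction function $\alpha$ with the following property: on every $w$ with $f(w)<\infty$, one of the guessers converges to a number that is $\alpha$-close to $f(w)$. Let $\mathfrak G_k$ be the class of these functions.

Every $\mathrm{Rank}^{\sup}(W,r)$ is in $\mathfrak G_1$, by guessing the largest finite rank seen so far. The minimum and the maximum of a function in $\mathfrak G_k$ and one in $\mathfrak G_{k'}$ are in $\mathfrak G_{k+k'}$. Composing guessers with a labeling gives the following.

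**Remark 2.** If $f$ reduces to $g\in\mathfrak G_k$, then $f\in\mathfrak G_k$.

A *domination game* consists of an arena and finitely many pairs $(f_j,g_j)$ of regular cost functions on its plays. Player 0 wins it if she has a strategy and a correction function $\alpha$ such that
$$g_j(\rho)\le\alpha(f_j(\rho))$$
for all $j$ and all consistent plays $\rho$.

Reducibility is a special case. In the *reduction game*, Player 1 builds a play of $\mathcal A$, Player 0 labels each vertex, and the pairs are $(f,g)$ and $(g,f)$. The automata skip the intermediate vertices of this game using transitions of priority $0$.

## 4 Domination Games

We first show how to follow the runs of a cost automaton online. We then define a finite game in which the players announce only how the costs of their runs compare.

### 4.1 Following Runs Online

A *score* is a pair $(\ell,s)$ with $0\le s<b^d$, where $b=\ell+2$. We call $\ell$ its *level* and order scores lexicographically.

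Priority $2i$ replaces $s$ by $b^i\lfloor s/b^i\rfloor$, and priority $2i+1$ replaces it by $b^i(\lfloor s/b^i\rfloor+1)$. If the result is $b^d$, the score becomes $(\ell+1,0)$. The score and the level of a finite run are obtained by starting from $(0,0)$.

**Lemma 3.**

1. Each update is monotone, never lowers the level, and raises it by at most one.
2. A sequence of priorities that is read at constant level $\ell$ has cost less than $(\ell+2)^d$. Hence a run of level at most $\ell$ has cost at most $\gamma_0(\ell)=\sum_{j\le\ell}(j+2)^d$.
3. The level of a run is at most its cost.

*Proof.* Item 1 is immediate. For Item 2, consider an infix without priorities above $2i+1$. Along it, $\lfloor s/b^i\rfloor$ never decreases, and it increases at every occurrence of $2i+1$. The second statement follows by subadditivity.

For Item 3, suppose that a run of cost $n$ reaches level $n$. It does so with $s=0$. From then on, digit $i$ of $s$ in base $n+2$ counts occurrences of $2i+1$ that are not separated by a larger priority. It never exceeds $n$, so no carry occurs. ∎

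We follow runs with *tokens*, which all start on the initial state. In each step, a token is either left unused or is given a *parent* among the tokens used in the previous step. In the latter case it takes a transition from the state of its parent over the current letter.

Each used token thus represents a finite run. A *branch* is a sequence of tokens, each the parent of the next, and we identify it with its run.

**Lemma 4.** For every cost automaton with value $f$ on infinite words, one can compute a number $K(f)$ and a correction function $\gamma$ with the following property. There is an online procedure that reads a word $w$ together with a sequence of guesses and moves $K(f)$ tokens. If the guesses converge to some $n\ge f(w)$, then there is an accepting branch of cost at most $\gamma(n)$.

*Proof.* Let $Q$ be the set of states. For a finite word $u$, let $R_m(u)$ be the set of pairs of states joined by a run on $u$ of cost at most $m$. Let $A_m(u)$ contain the pairs joined by such a run with a reset. We call $(R_m(u),A_m(u))$ the *$m$-profile* of $u$.

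*Locating resets.* Let $\pi$ be an accepting run on $w$ of cost at most $n$. By Ramsey's theorem, we can choose infinitely many positions such that:

- $\pi$ is in the same state $q$ at all of them, and resets between any two;
- for each $m=3^i(n+1)$ with $i\le2|Q|^2+1$, all factors between chosen positions have the same $m$-profile.

Profiles grow with $m$. So for some $m=3^i(n+1)$ with $i\le 2|Q|^2$, these factors have the same profile $(R,A)$ at $m$ and at $3m$. Then $RR=R$, $RA\cup AR\subseteq A$, and $(q,q)\in A$.

Let $v$ be any nonempty factor after the first chosen position that has $m$-profile $(R,A)$. Suppose that $\pi$ leads from $p$ to $p'$ on $v$. We claim that $(p,p')\in A$.

Extend $v$ to a factor $xvy$ between chosen positions, and put $X=R_m(x)$ and $Y=R_m(y)$. Then $XRY=R$ and $XAY\subseteq A$.

Call $r$ a *loop state* if $(r,r)\in R$. Two loop states are equivalent if they are related by $R$ in both directions. Since $R=RR$, every pair in $R$ factors through a loop state. Pick a representative $s$ of each class, with $q$ representing its own. As $(s,s)\in XRY$, there is a loop state $\varphi(s)$ with
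$$(s,\varphi(s))\in XR\quad\text{and}\quad(\varphi(s),s)\in RY.$$
We choose $\varphi(q)$ such that $(p,\varphi(q))$ and $(\varphi(q),p')$ are in $R$.

If $\varphi(s)$ and $\varphi(s')$ are equivalent, then $(s,s')$ and $(s',s)$ are in $XRY=R$. Hence $\varphi$ permutes the classes. Call a class *good* if $(r,r)\in A$ for one, and hence for all, of its members. If $\varphi(s)$ is in a good class, then $(s,s)\in XAY\subseteq A$. So preimages of good classes are good, and by counting, so are their images. Thus $\varphi(q)$ is in a good class and $(p,p')\in RAR\subseteq A$, as claimed.

Given infinitely many disjoint factors $v$ of this kind, we can therefore modify $\pi$ on each of them so that it resets there, at cost at most $m$. An infix without resets meets at most two modified parts and one original part. The modified run thus has cost at most $3m$.

*The procedure.* We use $|Q|$ base tokens, which keep a run of least score to each reachable state. By monotonicity, these runs can be chosen to extend those of the previous step.

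In addition, there is a *lane* for each $i\le2|Q|^2$ and each pair $(R,A)$ of relations on $Q$. If the current guess is $n$, the lane uses $m=3^i(n+1)$. Since its last start, it cuts the input into blocks, ending a block as soon as the block has a nonempty suffix with $m$-profile $(R,A)$.

A run *obeys* the lane if it resets in every block completed since that start. The lane has $2|Q|$ tokens. They keep an obedient run of least score for each state and each value of a bit, which tells whether the run has reset in the current block. The lane is restarted from the base tokens whenever the guess changes or none of its tokens has level at most $3m$.

Suppose that the guesses converge to $n\ge f(w)$, and consider the lane $(i,R,A)$ found above. After any sufficiently late start, it has an obedient run of cost at most $3m$, and by Lemma 3 it is never restarted again. So it has a last start.

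From then on it completes infinitely many blocks and always has a token of level at most $3m$. König's lemma yields an infinite obedient branch of level at most $3m$. This branch is accepting and has cost at most $\gamma_0(3m)$. ∎

### 4.2 The Level Game

Fix a domination game and a number $k\geq1$. Let $\gamma$ satisfy Lemma 4 for all its automata.

In the *level game* $\mathcal L_k$, Player 1 has $k\cdot K(f_j)$ tokens on the automaton of each $f_j$. Let $K_1$ be their total number. Player 0 has $K_1\cdot K(g_j)$ tokens on the automaton of each $g_j$, and $K_0$ in total.

A position contains a vertex of the arena, the states of the tokens, and a finite linear order of *marks*. Marks stand for levels. The least mark $\bot$ is never deleted. A token of Player 1 points to a mark $\mathrm{lev}$, and a token of Player 0 points to two marks $\mathrm{lo}<\mathrm{hi}$. Initially there are two marks, with $\mathrm{lev}=\mathrm{lo}=\bot<\mathrm{hi}$ for all tokens.

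A round processes the current vertex as follows.

1. Player 1 creates at most $K_0+K_1$ new marks, one per move, anywhere above $\bot$. He then moves his tokens, giving each a mark $\mathrm{lev}$ that is at least that of its parent. He also names a mark $\mathrm{nx}>\mathrm{hi}$ for each token of Player 0.
2. Player 0 moves her tokens. Each either *keeps* the pair $(\mathrm{lo},\mathrm{hi})$ of its parent, or is *raised* to the pair $(\mathrm{hi},\mathrm{nx})$ of its parent. Then all marks other than $\bot$ that are not a $\mathrm{lev}$, $\mathrm{lo}$, or $\mathrm{hi}$ of a current token are deleted.
3. The owner of the current vertex chooses a successor.

The number of marks is bounded, so there are finitely many positions up to isomorphism.

A mark is *permanent* if it is never deleted. A *chain* is an infinite sequence of marks $x_0,x_1,\dots$ such that $x_i$ and $x_{i+1}$ are present together at times that are nondecreasing in $i$, and either always $x_i<x_{i+1}$ (*rising*) or always $x_i>x_{i+1}$ (*falling*). A chain is *below* a permanent mark $p$ if almost all its marks are less than $p$.

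A *fault of Player 0 at $p$* is an odd branch of hers whose $\mathrm{hi}$ is eventually the mark $p$. There are three kinds of *fault of Player 1*:

- an odd branch of his whose $\mathrm{lev}$ is eventually a fixed mark $x$, which counts as below $p$ if $x<p$;
- a falling chain;
- a rising chain that is below some permanent mark.

Player 0 wins a play if both of the following hold.

**(W1)** Whenever she has a fault at a mark $p$, Player 1 has a fault below $p$.

**(W2)** If Player 1 has no fault, then for every $j$ and every accepting branch of his for $f_j$ whose $\mathrm{lev}$ is eventually a fixed mark $p$, she has an accepting branch for $g_j$ on which eventually $\mathrm{lo}\le p$.

Branches, marks, and chains can be encoded by sets of times, so this condition is MSO-definable and hence ω-regular.

**Theorem 5.**

1. If Player 0 wins the domination game, then she wins $\mathcal L_k$.
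2. If Player 0 wins $\mathcal L_k$, then there is a correction function $\beta$ such that, for any $k$ guessers, she has a strategy in the arena with the following property. For every consistent play $\rho$ and every $j$, if one of the guessers converges on $\rho$ to some $n\ge f_j(\rho)$, then $g_j(\rho)\le\beta(n)$.

### 4.3 From the Level Game to Strategies

*Proof of Theorem 5, Item 2.* Fix a finite-state winning strategy of Player 0 in $\mathcal L_k$. Let $G$ be the finite graph of its reachable pairs of a position and a memory state.

Given the guessers, Player 0 simulates a play of $\mathcal L_k$ and copies its moves in the arena. She moves the tokens of Player 1 by Lemma 4, using one copy of the procedure for each $j$ and each guesser. Marks are natural numbers, initially $0$ and $1$. She sets $\mathrm{lev}$ to the level of the token's run and $\mathrm{nx}=\mathrm{hi}+1$. Thus $\mathrm{hi}=\mathrm{lo}+1$ throughout.

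Player 1 has no fault in this play. Chains cannot be faults because marks are natural numbers, and branches cannot be faults by Lemma 3.

We show that the cost of a segment of one of her branches with constant $\mathrm{lo}=\ell$ is bounded in terms of $G$ and $\ell$ alone. At the start of each round in the segment, record:

- the vertex of $G$ and the token of the branch;
- the set of numbers at most $\ell+1$ that are present as marks;
- the scores of Player 1's tokens of level at most $\ell$.

There are finitely many records. If the cost of the segment exceeds their number, then two rounds have the same record and the largest priority on the branch between them is odd.

Repeating this loop forever gives a path in $G$ on which Player 0 has a fault at the permanent mark $p=\ell+1$. As the records agree, the marks under $p$ are still consistently numbered by $0,\dots,\ell$. So there is no chain below $p$. Likewise, Player 1's tokens with $\mathrm{lev}<p$ still carry scores of level at most $\ell$ that follow the update rule. So he has no odd branch below $p$. This contradicts (W1).

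By subadditivity, there is a correction function $\beta_0$, independent of the guessers, such that each of her branches with $\mathrm{lo}\le\ell$ has cost at most $\beta_0(\ell)$.

Now let a guesser converge to $n\ge f_j(\rho)$. Then Player 1 has an accepting branch for $f_j$ whose level converges to some $\ell\le\gamma(n)$. By (W2), Player 0 has an accepting branch for $g_j$ with $\mathrm{lo}\le\ell$. Hence $g_j(\rho)\le\beta_0(\gamma(n))$. ∎

### 4.4 From Strategies to the Level Game

For the converse we have to replace marks by numbers. A number must be chosen when its mark is created, and it must leave room for all marks that will later be inserted under it. No fixed amount of room suffices. Player 1 may keep inserting marks for as long as a counter of Player 0 keeps growing at a lower mark.

*Proof of Theorem 5, Item 1.* Let Player 0 win the domination game with $\sigma$ and $\alpha$. Suppose that Player 1 wins $\mathcal L_k$. Fix a finite-state winning strategy of his, and let $G$ be its finite graph of reachable pairs of a position and a memory state.

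Every infinite path in $G$ is a suffix of a play that he wins, and faults depend only on suffixes. If he has a fault, then (W2) holds, so (W1) must fail. This gives:

> (★) Given a fault of Player 1 on an infinite path of $G$, Player 0 has a fault on that path at some mark $p$ such that his fault is not below $p$.

Lemma 3 gives a complementary observation:

> (†) If from some time on the tokens of Player 0 with $\mathrm{hi}=p$ carry scores of bounded level that follow the update rule, then she has no fault at $p$.

Put $\kappa(0)=-1$. Given $\kappa(\ell)$, let $S_\ell$ bound the number of scores of level at most $\kappa(\ell)$ in each of her automata, and define
$$N_\ell=|G|\,K_1\,(S_\ell+1)^{K_0},\qquad T_\ell=(\ell+1)(N_\ell+1),$$
$$\kappa(\ell+1)=\max\{\kappa(\ell)+1,\ \gamma(\alpha(T_\ell))\}.$$

A *view* consists of:

- a vertex of $G$ and a mark $v$ present in it;
- a number $\theta(x)\in\mathbb N$ for each mark $x<v$;
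- for each token of Player 0 with $\mathrm{hi}<v$, a score of level at most $\kappa(\theta(\mathrm{hi}))$.

We do not require $\theta$ to be monotone. A view $\xi$ can be restricted to a view $\xi|x$ at any mark $x<v$.

A *step* between views follows an edge of $G$ that does not delete $v$. It keeps the numbers of surviving marks and updates the scores along the chosen transitions. If it creates a mark under $v$, it gives that mark an arbitrary number. The scores can be updated because $\mathrm{hi}$ never decreases from parent to child. The result must again be a view.

Write $\xi'\prec\xi$ if $\xi'$ is a restriction of a view that is reachable from $\xi$ in zero or more steps.

**Claim A.** *The relation $\prec$ is well-founded.*

An infinite descending sequence can be concatenated to a path in $G$ with a falling chain $v_0>v_1>\cdots$. The path is infinite because each position has finitely many marks. By (★), Player 0 has a fault at some $p$ with $p<v_i$ for all large $i$.

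From then on, $p$ has a fixed number in all the views. The tokens with $\mathrm{hi}=p$ thus carry scores of level at most $\kappa(\theta(p))$. This contradicts (†).

We now define $\mathrm{room}(\xi)$ by recursion on $\prec$. Call a step *canonical* if a mark $z$ that it creates under $v$ receives the number $\mathrm{room}(\eta|z)$, where $\eta$ is the resulting view. Note that $\eta|z$ does not depend on the number of $z$. Let $\mathrm{room}(\xi)$ be the least natural number that exceeds every number in every view reachable from $\xi$ by zero or more canonical steps.

**Claim B.** *This number exists.*

Let $\xi$ be a view at $v$, and assume the claim for all $\xi'\prec\xi$. Consider sequences of canonical steps from $\xi$.

The *stem* of a mark $x<v$ in such a sequence is taken when $x$ is created, or at the start if $x$ is already present. It consists of the current vertex of $G$ with the places of $x$ and $v$, the numbers of the marks at most $x$, and the scores of the tokens with $\mathrm{hi}\le x$.

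Draw an arrow from one stem to another if, in some such sequence, a mark $x$ has the first stem, and a mark $z<v$ is later created immediately above $x$ with the second stem.

Every stem has finitely many outgoing arrows. Indeed, while $x$ is present, the restriction to $x$ evolves by canonical steps. So the numbers under $x$ stay below the room of the view at $x$ contained in its stem, which exists by induction. The numbers and scores at or under $x$ therefore range over a finite set. Together with the vertex of $G$ and the places of the marks, they determine the stem of $z$.

Every stem is reachable from one of the finitely many stems of the initial marks. If the numbers were unbounded, König's lemma would give an infinite sequence of arrows.

Concatenating the paths that witness these arrows gives an infinite path in $G$. On it, $v$ is permanent and there is a rising chain $x_0<x_1<\cdots$ below $v$. By (★), Player 0 has a fault at some $p$ with $p\le x_i$ for all large $i$. From then on, the number of $p$ and the scores at $p$ are passed on from stem to stem, and they follow the rules for steps in between. This again contradicts (†) and proves the claim.

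*A play that Player 1 loses.* We now play against his strategy. Every token of Player 0 carries the score of its run. Every mark $x$ receives the number $\theta(x)$ equal to the room of the view at $x$ when it is created. The two initial marks are numbered in the same way, from the bottom up, so $\theta(\bot)=0$.

In the arena, Player 0 follows $\sigma$. She assigns one of $K_1$ guessers to each mark that is the $\mathrm{lev}$ of some token, and keeps the assignment for as long as this remains so. The guesser assigned to $p$ guesses $\alpha(T_{\theta(p)})$. She moves her tokens by Lemma 4, with one copy of the procedure for each $j$ and each guesser. She raises a token exactly when its new level exceeds $\kappa(\theta(\mathrm{hi}))$, where $\mathrm{hi}$ is that of its parent.

By induction on time, $\theta$ is strictly increasing on the present marks, and each of her tokens satisfies
$$\kappa(\theta(\mathrm{lo}))<\text{level}\le\kappa(\theta(\mathrm{hi})).\tag{1}$$
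For (1), note that levels rise by at most one per round, that $\theta(\mathrm{nx})>\theta(\mathrm{hi})$, and that $\kappa$ is strictly increasing. Given (1), the view at each mark $x$ evolves by canonical steps. Hence all numbers under $x$ are smaller than $\theta(x)$.

By (1) and (†), Player 0 has no fault. So (W1) holds.

**Claim C.** *A branch of Player 1 on which $\theta(\mathrm{lev})\le\ell$ has cost at most $T_\ell$.*

The branch splits into at most $\ell+1$ segments with constant $\mathrm{lev}$, joined by single transitions. Suppose that a segment at the mark $x$ has cost greater than $N_\ell$.

By (1), the tokens of Player 0 with $\mathrm{hi}\le x$ have level at most $\kappa(\ell)$. So two rounds of the segment agree on the vertex of $G$, on the token of the branch, and on the scores of these tokens, while the largest priority between them is odd.

Repeating this loop gives a path on which Player 1 has a fault at $x$. By (★), Player 0 has a fault at some $p\le x$. But her scores at such marks repeat periodically, which contradicts (†). The claim follows by subadditivity.

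Finally, let $\rho$ be the underlying play. Consider an accepting branch of Player 1 for $f_j$ whose $\mathrm{lev}$ is eventually $p$, and let $\ell=\theta(p)$. By Claim C we have $f_j(\rho)\le T_\ell$, and therefore $g_j(\rho)\le\alpha(T_\ell)$.

One of her guessers converges to $\alpha(T_\ell)$. So she has an accepting branch for $g_j$ of cost, and hence of level, at most $\gamma(\alpha(T_\ell))\le\kappa(\ell+1)$. By (1), $\theta(\mathrm{lo})\le\ell$ on this branch, so $\mathrm{lo}\le p$ once $p$ is present.

Thus (W2) holds as well, and Player 0 wins the play. This is a contradiction. ∎

**Corollary 6.** Given a domination game and a number $k$ such that every $f_j$ is $k$-guessable, one can decide whether Player 0 wins it.

*Proof.* Compose the guessers of $f_j$ with their correction function, so that a correct guess is at least $f_j(\rho)$. Then apply Theorem 5 with $k$ guessers for each $j$. ∎

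If Player 0 has no choices in the arena, we can apply Item 2 of Theorem 5 to each constant guesser in turn, with the same $\beta$. This gives the following.

**Corollary 7.** On an arena in which Player 0 has no choices, she wins a domination game if and only if she wins $\mathcal L_1$.

## 5 Applications

We now apply Theorem 5 to the two kinds of vertex-ranked target, and then to reductions with finite memory.

### 5.1 Reducing to Vertex-Ranked sup-Games

Corollary 6 applies to the reduction game if both source and target are guessable. To allow arbitrary sources, we show that a failure of guessability can be exhibited by a player who does guess the cost himself. The argument combines Baire category with a stack strategy of the kind used in Wagner's hierarchy.

**Lemma 8.** Let $f$ be regular and not $k$-guessable, and let $\delta$ be a correction function. There is a strategy that builds a word $w$ letter by letter, while observing $k$ sequences of numbers produced by an opponent and maintaining $k+1$ guesses of its own. In every outcome:

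1. $f(w)<\infty$, and one of its own guesses converges to $f(w)$;
2. none of the opponent's sequences converges to a number that is $\delta$-close to $f(w)$.

*Proof.* Consider the game in which one player produces $y\in(\mathbb N^k)^\omega$ and the other produces $w$, in alternation. The first player wins if $f(w)=\infty$ or some component of $y$ converges to a number that is $(\delta\circ\delta)$-close to $f(w)$.

The sets $\{f\le n\}$ are ω-regular, so this game is Borel. A winning strategy for the first player would show $f\in\mathfrak G_k$. Hence the second player has a winning strategy $\tau$, which we view as a continuous map $y\mapsto w$. In particular, $f(\tau(y))$ is always finite.

Let $0\le i\le k$. Given a finite sequence $u$ and numbers $n_0,\dots,n_{i-1}$, consider the space of extensions of $u$ whose first $i$ components equal $n_0,\dots,n_{i-1}$ from then on. By the Baire category theorem, we can extend $u$ within this space so that $f\circ\tau$ takes one value $n_i$ on a comeagre subset of the remaining space.

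We call the result a *frame* of depth $i$ and value $n_i$. For each frame, fix countably many dense open subsets of its space on whose intersection $f\circ\tau=n_i$. Since $\tau$ is winning, no number is $\delta$-close both to $n_i$ and to one of $n_0,\dots,n_{i-1}$.

Our strategy privately builds a sequence $y$ and outputs $\tau(y)$. It keeps a stack of frames of depths $0,1,\dots$, starting with one frame of depth $0$. Each frame other than the top one is *tied* to one of the opponent's sequences. A stage proceeds as follows.

1. If some tied sequence has changed its value since it was tied, take the least deep frame for which this happened. Untie it and discard all deeper frames.
2. Let $i$ be the depth of the top frame. If some of the opponent's sequences are currently $\delta$-close to $n_i$, tie the frame to one of them that has been constant for the longest time.
3. *Serve* frame $i$: extend $y$ properly, within the frame's space, so that all further extensions in that space lie in its next dense open set.
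4. If a tie was made in Step 2, push a frame of depth $i+1$, obtained from the current $y$ and $n_0,\dots,n_i$.

The sequences tied at Step 2 are $\delta$-close to values of distinct frames, so they are distinct. Hence $i<k$ whenever we push. The space of a pushed frame is contained in that of its predecessor. Our $i$-th guess is the value of the current frame of depth $i$, or $0$ if there is none.

Let $i$ be the least depth that is served infinitely often. The frame of depth $i$ is eventually fixed, and $y$ lies in all its dense open sets. So $f(w)=n_i$, and our $i$-th guess converges to this value.

Suppose that one of the opponent's sequences converged to a number $\delta$-close to $n_i$. Then Step 2 would eventually tie frame $i$ to a sequence that never changes again. The frame would not be served in any later stage, a contradiction. ∎

**Theorem 9.** The following problem is decidable: given an arena, a regular source $f$, a regular target $g$, and a number $k$ such that $g$ is $k$-guessable, does $f$ reduce to $g$? In particular, reducibility of regular conditions to conditions $\mathrm{Rank}^{\sup}(W,r)$ is decidable.

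*Proof.* We show that $f$ reduces to $g$ if and only if Player 0 wins the level game $\mathcal L_{2k+1}$ of the reduction game. One direction is Item 1 of Theorem 5.

For the other, let her win $\mathcal L_{2k+1}$, and take $\beta$ from Item 2. Let guessers $b_1,\dots,b_k$ and a correction function $\alpha$ witness $g\in\mathfrak G_k$.

We first show that $f\in\mathfrak G_k$. Suppose not, and apply Lemma 8 with $\delta=\max\{\alpha\circ\beta,\ \beta\circ\alpha\}$. Player 1 follows the resulting strategy in the reduction game, taking the values of $b_1,\dots,b_k$ on the extended play as the opponent's sequences. His moves are legal because $f$ is infinite outside plays.

His $k+1$ guesses are functions of the history, so they are guessers. Let Player 0 follow her strategy for these and for $\alpha\circ b_1,\dots,\alpha\circ b_k$. Write $f$ and $g$ for the two costs of the outcome.

One of his guesses converges to $f<\infty$, so $g\le\beta(f)$. Hence some $b_i$ converges to a number $m$ that is $\alpha$-close to $g$. Then $\alpha\circ b_i$ converges to $\alpha(m)\ge g$, which gives $f\le\beta(\alpha(m))$. Also $m\le\alpha(g)\le\alpha(\beta(f))$. So $m$ is $\delta$-close to $f$, contradicting Lemma 8.

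Thus both $f$ and $g$ are $k$-guessable. As in Corollary 6, her strategy for the resulting $2k$ guessers wins the reduction game. ∎

The same proof applies if all extended plays are required to lie in a given ω-regular set $Z$. We add a pair $(0,z)$, where $z$ is $0$ on $Z$ and $\infty$ elsewhere, and one constant guesser. Now add a label "skip" that the target ignores, and let $Z$ require infinitely many other labels. The admissible labelings then describe exactly the continuous maps.

**Corollary 10.** Let $f$ and $g$ be regular cost functions on infinite words, with $g\in\mathfrak G_k$ for a given $k$. It is decidable whether there is a continuous $h$ with $f\approx g\circ h$.

**Corollary 11.** The hierarchy $\mathfrak G_1\subseteq\mathfrak G_2\subseteq\cdots$ is strict on regular conditions, and some condition $\mathrm{Rank}^{\lim}(W,r)$ lies outside it. Given $k$ and a regular $f$, it is decidable whether $f\in\mathfrak G_k$.

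*Proof.* Consider words that list numbers $n_0,\dots,n_k$ in unary and continue with letters from $\{0,\dots,k\}$. Let the cost be $n_i$, where $i$ is the least letter occurring infinitely often. This function is regular and in $\mathfrak G_{k+1}$.

Given $\delta$, choose $n_0>\dots>n_k$ such that no number is $\delta$-close to two of them. The stack strategy of Lemma 8, where serving frame $i$ means writing $i$, defeats any $k$ guessers. So the function is not in $\mathfrak G_k$. If serving instead means writing $n_i$ in unary, the same argument shows that the limsup of a sequence of unary numbers lies in no $\mathfrak G_k$.

For decidability we build a target. Its labels describe, for each $i\in\{1,\dots,k\}$, a stream of unary numbers and the moves of $K(f)$ tokens, each of which may be flagged. Call $i$ *successful* if its stream ends after finitely many numbers, at least one, and its tokens have an accepting branch that is eventually always flagged. Let $g$ be the least last number of a successful $i$, or $\infty$ if there is none.

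The function $g$ is regular and in $\mathfrak G_k$. If $f$ reduces to it, then $f\in\mathfrak G_k$ by Remark 2.

Conversely, let $f\in\mathfrak G_k$, with guessers adjusted as in Corollary 6. Write each new guess of guesser $i$ to stream $i$, using a queue. Move the $i$-th group of tokens by Lemma 4. Flag a token if its run has cost at most $\gamma$ of the current guess.

Then $f\le\gamma\circ g$, and $g$ is at most the limit of a correct guesser. So $f$ reduces to $g$, and Theorem 9 applies. ∎

### 5.2 Reducing to Vertex-Ranked limsup-Games

A limsup-condition lets Player 1 commit to information about many orders of magnitude at once. If he contradicts himself infinitely often at some magnitude, this shows in the cost. We use such commitments to store a word.

**Theorem 12.** It is undecidable whether a regular source reduces to a given target $\mathrm{Rank}^{\lim}(W,r)$. This holds even if the source is, on plays, a minimum of eight vertex-ranked limsup-conditions.

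*Proof.* We reduce from Post's correspondence problem [16], with pairs $(u_i,v_i)$ of nonempty words over two letters.

Take the graph formed by two cycles of length four, one for each letter, that share a vertex $o$. It has eight edges and no triangles. Every word defines a closed walk at $o$, and different words define non-homotopic walks. We call the vertices *colors*. Two colors *clash* if they are distinct and not adjacent.

*The protocol.* Numbers are written in unary. Player 1 first writes a bound $b$, and then rounds are played. In a round, he writes a number as the common position of two heads, both of color $o$. He then chooses indices $i$, one after the other. For each, he moves the first head along the walk of $u_i$ and the second along the walk of $v_i$.

To move a head at position $x$ along an edge from $c$ to $c'$, he writes a new position $x'$. This makes the *claim* $(c,x,c',x')$. After at least one index he may finish with the claim $(o,x,o,x')$, where $x$ and $x'$ are the positions of the two heads.

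Player 0 may challenge any claim and must challenge the final one. She can do so in two ways:

- She selects $(c,x)$ or $(c',x')$, which is then *emitted*.
- She writes a number $y$. Player 1 then emits $(c,y)$ or $(c',y)$, or he *objects*. An objection names one of the pairs $(s,t)=(y,\max\{x,x'\})$ and $(s,t)=(\min\{x,x'\},y)$, and leads to a sink.

An emission ends the round. This protocol is a finite arena.

We define ranks $r$ and $r_e$, one for each edge $e$. At an emission $(c,x)$, put $r=\min\{x,b\}$. Put $r_e=r$ if $c\notin e$, and $r_e=0$ otherwise. In the sink after an objection $(s,t)$, put $r_e=t$ and $r=\max\{s,t\}$. Elsewhere all ranks are $0$.

Each number involved is the length of a block that a finite automaton can identify, so the ranks are regular. Let
$$f=\min_e\ \limsup r_e,\qquad g=\limsup r,$$
except that $g=\infty$ if Player 0 writes a number forever. Then $f\le g$. We show that Player 0 wins the domination game $(f,g)$ if and only if the instance has no solution.

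*No solution.* Player 0 maintains a set $M$ of pairs of a color and a number, initially empty. She keeps it *coherent*: it never contains clashing colors at numbers that differ by at most one. The set $M_b=\{(c,x)\mid(c,\min\{x,b\})\in M\}$ is then coherent too.

A claim $(c,x,c',x')$ is *supported* if $M_b$ contains $(c,x)$ and $(c',x')$, and contains $(c,y)$ or $(c',y)$ for every $y$ between $x$ and $x'$.

The claims of a finished round cannot all be supported. Otherwise they yield a cyclic sequence in $M_b$ in which consecutive numbers differ by at most one. It follows the first head, crosses to the second, and follows that one backwards. Its colors trace a closed walk, with pauses, that is homotopic to $uv^{-1}$, where $u$ and $v$ are the words traversed by the heads.

Consider an element of this sequence whose number is largest. The numbers of this element and of its two neighbors differ pairwise by at most one. So their colors do not clash, and they lie on a common edge. Deleting the element therefore preserves the free homotopy class. By induction the walk is null-homotopic. Hence $u=v$, which is a solution.

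Player 0 challenges the first unsupported claim. She either selects an endpoint outside $M_b$, or writes a $y$ between $x$ and $x'$ for which both answers are outside $M_b$. An objection then has $s\le t$, so $g=f$.

After an emission $(c,x)$, she adds $(c,\min\{x,b\})$ to $M$ and removes all old pairs that conflict with it. If there are finitely many emissions and no objection, then $g=0$.

Otherwise, some pair $(c,\ell)$ with $\ell=g$ is added infinitely often. It is never present when it is added, so it is also removed infinitely often. Thus some $(c',\ell')$ is added infinitely often, where $c'$ clashes with $c$ and $\ell'\ge\ell-1$. Every edge misses $c$ or $c'$, so $f\ge\ell-1$. In all cases $g\le f+1$.

*A solution.* Let $c_0,\dots,c_N$ be the walk of a solution, and let $\alpha$ be any correction function. Put $z_0=0$ and $z_{i+1}=\alpha(z_i)+1$. Give color $c_i$ to the numbers in $B_i=[z_{2i+3},z_{2i+5})$.

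Player 1 writes $b=z_{2N+5}$ and plays the solution in every round. A head that has made $i$ moves is placed at $z_{2i+4}$. He objects whenever he can do so with $s>\alpha(t)$, which gives $g>\alpha(f)$.

If he cannot, then the number $y$ lies in $B_i\cup B_{i+1}$ for a claim from $c_i$ to $c_{i+1}$, and in $B_N$ for the final claim. He emits $y$ with its color. If Player 0 writes forever, then $f=0$ and $g=\infty$.

In the remaining case there are infinitely many emissions, and $g$ is the largest number emitted infinitely often. Let $g\in B_i$. Take an edge $e$ that contains $c_i$ and, if $i>0$, also $c_{i-1}$. Numbers emitted infinitely often with a color outside $e$ lie in sets $B_j$ with $j\le i-2$. Hence $f\le z_{2i+1}$, and $\alpha(f)<z_{2i+2}\le g$. So no strategy of Player 0 achieves $\alpha$.

*From domination to reducibility.* Take the protocol arena with source $f$. At each vertex of Player 0, the label proposes a successor. While the play follows these proposals, the target uses the rank $r$. After the first deviation, the labels write a stream of unary numbers. The rank is then the number just completed, or $0$ if none is completed at that step. The set $W$ excludes exactly the plays without deviation in which Player 0 writes forever.

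A reduction yields a winning strategy in the domination game, by following its proposals. Conversely, a winning strategy yields a reduction, provided that the labels can reproduce $f$ after a deviation.

To do so, queue the number $n$ whenever every $r_e$ has taken a value of at least $n$ since $n$ was last queued, and write out the queue in order. Every $n\le f$ is written infinitely often. If $f$ is finite, then some $r_e$ is bounded and eventually at most $f$, so larger numbers are written only finitely often in total. The limsup of the stream is therefore $f$. ∎

### 5.3 Reductions with Finite Memory

The reduction in the last proof uses unbounded memory. If memory is required to be finite, as in [19], no assumption on the target is needed.

**Theorem 13.** It is decidable whether a regular source reduces to a regular target with finite memory.

*Proof.* A strategy of Player 0 in the reduction game is a subtree $S$ of the unfolding of its arena. The strategy is finite-state if and only if $S$ is regular. In that case $S$ is the unfolding of a finite arena $H$ in which Player 0 has no choices.

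By Corollary 7, the strategy is a reduction if and only if she wins $\mathcal L_1$ on $H$. This holds if and only if she wins the same game played on $S$.

For arbitrary $S$, the positions of the latter game are pairs of a node of $S$ and an element of a fixed finite set. Take the product with a deterministic parity automaton for (W1) and (W2). This gives a parity game that is MSO-interpretable in the unfolding, with $S$ as a parameter. The winner of a parity game is MSO-definable [10].

We thus obtain an MSO formula whose regular witnesses are exactly the finite-memory reductions. By Rabin's theorems, it has a regular witness if and only if it is satisfiable, and this is decidable. ∎

## 6 Conclusion

We have shown that reducibility up to correction, with unrestricted memory, is decidable from any regular condition to any regular target in a given class $\mathfrak G_k$. These classes include the vertex-ranked sup-conditions. They form a strict hierarchy that reductions cannot descend, and each has a decidable membership problem for regular conditions. For vertex-ranked limsup-targets the problem is undecidable, while for finite memory it is decidable for all regular conditions.

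Three questions remain open. First, the target in Theorem 12 reads the original play, so that theorem does not settle Wadge reducibility between arbitrary regular cost functions. Corollary 10 decides it only for guessable targets. Second, we do not know whether one can decide membership in the union of the classes $\mathfrak G_k$. Third, we have not determined the complexity of the decidable problems.
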